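# Untrained Graph Neural Networks Solve Semidefinite Programs at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Graph Convolutional Networks (GCNs) rely on skip connections and normalization layers to avoid over-smoothing. Existing theory shows that these components keep the node representations from collapsing. It says little about what the network computes instead, or whether the result helps prediction on a sparse graph.

In this work, we study a GCN with Gaussian weights, a skip connection, and layer normalization whose statistics are averaged over depth. We prove that: (i) on *every* graph with $n$ nodes, the normalized *Neural Tangent Kernel* of the linear network solves the Grothendieck *semidefinite program* of its convolution to accuracy $\delta$, at all depths beyond $\tilde O(\delta^{-3})\log n$; (ii) the output of the untrained network therefore approximates Max-Cut within any factor below the Goemans–Williamson constant, and logarithmic depth is necessary for this; (iii) a single label suffices to classify sparse, adversarially corrupted block models with linear or ReLU activation, and the linear network approaches the Kesten–Stigum threshold at large constant degree; (iv) for positive semidefinite convolutions, residual networks with ordinary layer normalization reach a constant fraction of the optimum at logarithmic depth.

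## 1 Introduction

A GCN alternates a graph convolution with a map on the features (Kipf & Welling, 2017). Repeated convolution makes all nodes look alike (Oono & Suzuki, 2020). Deep architectures counter this with skip connections (Chen et al., 2020), read-outs from all layers (Xu et al., 2018) and node-wise normalization (Zhao & Akoglu, 2020).

Sabanayagam et al. (2023) analyzed several design choices through the Neural Tangent Kernel (NTK) of Jacot et al. (2018). They showed that skip connections keep a gap between the in-class and out-of-class entries of the kernel at infinite depth. Their graph is the expected adjacency matrix of a Degree Corrected Stochastic Block Model (DC-SBM). They list random graphs, information theoretic limits, and the link between kernel and prediction as open directions.

Scholkemper et al. (2025) later showed that deep linear GCNs with batch normalization converge to a leading eigenspace of the convolution. This prevents collapse. On sparse random graphs, however, leading eigenvectors tend to localize and miss the classes (Krzakala et al., 2013). We therefore ask: *what does a deep, normalized GCN compute on an arbitrary graph, and how many layers does it need?*

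We show that it can solve a semidefinite program (SDP), without training. The normalization factors of the nodes act as the dual variables, and the kernel is the primal solution. The one non-standard ingredient is that the normalization uses a running average over layers.

The closest result for graph networks is by Yau et al. (2024). They prove that there *exist* weights with which $O(\delta^{-4}\Phi^4)$ layers of width $\Phi$ solve the SDP of a constraint satisfaction problem of size $\Phi$. Their class of problems is broader than ours. For Max-Cut, we reduce the depth from polynomial to logarithmic, at comparable width, and the weights are random.

**Contributions.**

**(i)** In Sections 2–3, we derive the kernel and associate an SDP with each convolution.

**(ii)** In Section 4, we prove the main result: the kernel solves this SDP on every graph at logarithmic depth. For ReLU, the guarantee holds with a factor $1/\sqrt2$.

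**(iii)** In Section 5, we bound the prediction error with one label on sampled and corrupted block models, including those of bounded degree.

**(iv)** In Section 6, we treat ordinary layer normalization through an inequality for the matrix logarithm.

Section 7 discusses related work and limitations. All proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|\cdot|_1$ for the sum of absolute entries, and $\preceq$ for the positive semidefinite order. Further, $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ and $J=\mathbf 1\mathbf 1^T$. For vectors $x_1,\dots,x_n$, we put $(Sx)_i=\sum_jS_{ij}x_j$. The adjacency and degree matrices are $A$ and $D$. The symbols $C,C_0$ denote absolute constants.

## 2 Neural Tangent Kernel for Normalized GCN

**Formal GCN Setup.** Let $X\in\mathbb R^{n\times f}$ be the features, $G=XX^T$, and $S\in\mathbb R^{n\times n}$ the convolution. We use the activations
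$$\sigma(x)=\sqrt a\,x+\sqrt{1-a}\,|x|,\qquad a\in(0,1].$$
The choice $a=1$ is linear, and $a=1/2$ gives $\sqrt2\,\mathrm{ReLU}$.

**Definition 1 (GCN with running normalization).** Fix a width $h$, a depth $d$, a skip weight $\alpha$, an averaging rate $\gamma$ and a stabilizer $\varepsilon$. Starting from $H_1=XU_1$ and $v_0=0$, let
$$v_{t,i}=(1-\gamma)v_{t-1,i}+\gamma\,\frac{|(SH_t)_i|^2}{h},\qquad \ell_{t,i}=\sqrt{v_{t,i}+\varepsilon^2},\qquad L_t=\operatorname{diag}(\ell_t),$$
$$H_{t+1}=\sqrt{\frac{1-\alpha}{h}}\;\sigma(L_t^{-1}SH_t)W_t+\sqrt\alpha\,XU_{t+1},\qquad F=\frac1{\sqrt{dh}}\,S\sum_{t=1}^dH_tb_t .$$
The entries of $U_t\in\mathbb R^{f\times h}$, $W_t\in\mathbb R^{h\times h}$ and $b_t\in\mathbb R^h$ are independent standard Gaussians. In the *linear network*, $a=1$ and $W_t/\sqrt h$ is replaced by the identity, as in Wu et al. (2019). The running statistics are held fixed during back-propagation.

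For $\gamma=1$ this is root-mean-square layer normalization (Zhang & Sennrich, 2019). For small $\gamma$, each node is divided by a discounted norm of all its pre-activations so far.

**Theorem 1 (NTK for normalized GCN).** *Let $\mathcal E(N)=\mathbb E_{z\sim\mathcal N(0,N)}[\sigma(z)\sigma(z)^T]$. Define $K_1=G$ and*
$$N_t=L_t^{-1}SK_tS^TL_t^{-1},\qquad K_{t+1}=(1-\alpha)\,\mathcal E(N_t)+\alpha G,\tag{1}$$
*where $L_t$ is computed with $(SK_tS^T)_{ii}$ in place of $|(SH_t)_i|^2/h$. As $h\to\infty$, the tangent kernel of the read-out weights $(b_t)$ converges in probability to*
$$\Theta=S\Big(\frac1d\sum_{t=1}^dK_t\Big)S^T.\tag{2}$$
*For the linear network, the tangent kernel of all weights converges to $2\Theta$.*

We study the *normalized kernel* $\hat\Theta_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. If $\Theta_{ii}=0$, row and column $i$ are taken from the identity matrix.

**Comparison to Sabanayagam et al. (2023).** Their linear kernels are polynomials in $S$ and $S^T$. In (1), the matrices $L_t$ depend on the kernel and differ across nodes. The recursion is therefore non-linear even when $\sigma$ is linear.

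## 3 Theoretical Framework

**Assumption 1 (Reversible convolution).** There is a positive probability vector $w$ such that $B=\operatorname{diag}(w)S$ is symmetric. Moreover, $\sum_j|S_{ij}|\le1$ for all $i$.

**Assumption 2 (Full-rank features).** $G\succ0$, and $G_{ii}\le1$ for all $i$.

**Remark on the assumptions.** After a scalar rescaling, Assumption 1 covers the symmetric, row, column and unnormalized convolutions. Assumption 2 covers orthonormal features. Our depth bounds depend only logarithmically on $\lambda_{\min}(G)$. Arbitrary features are thus allowed once they are rescaled and one-hot identifiers of weight $1/n$ are appended.

**Definition 2 (Convolutions).** Let $\bar D$ be the average degree. We define
$$S_{cut}=\tfrac12(I-D^{-1}A),\qquad S_{mod}=\tfrac12(D^{-1}A-\mathbf 1w^T),$$
$$S_{lazy}=\tfrac12\Big(I+(D+\bar DI)^{-1}\big(A-\tfrac{\bar D}nJ\big)\Big).$$
For the first two, isolated nodes are removed and $w_i=D_{ii}/\operatorname{tr}D$. For the third, $w_i=(D_{ii}+\bar D)/(2n\bar D)$.

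All three satisfy Assumption 1 with $w_{\min}\ge n^{-2}$. Since $D\pm A\succeq0$, we have $B\succeq0$ for $S_{cut}$ and $S_{lazy}$.

**The SDP of a convolution.** Let $\|Z\|_{Gr}$ be the maximum of $\sum_{ij}Z_{ij}\langle x'_i,x_j\rangle$ over vectors of norm at most one. We define
$$\mathrm{SDP}(S)=\|B\|_{Gr}\le1,\qquad \mathrm{val}(K)=\sum_iw_i\sqrt{(SKS^T)_{ii}} .$$
Maximizing over the $x'_i$ first shows that $\mathrm{SDP}(S)$ is the maximum of $\mathrm{val}(K)$ over $K\succeq0$ with all $K_{ii}\le1$.

Write $\mathrm{GW}(Z)=\max\{\langle Z,K\rangle:K\succeq0,\ K_{ii}=1\}$ for the program of Goemans & Williamson (1995). If $B\succeq0$, Cauchy–Schwarz for the form $B$ gives, for every feasible $K$,
$$\mathrm{SDP}(S)=\mathrm{GW}(B),\qquad \mathrm{val}(K)^2\le\langle B,K\rangle\,\mathrm{GW}(B).\tag{3}$$

**Random Graph Model.** Only Section 5 uses a random graph. The DC-SBM has classes $y_i\in\{\pm1\}$ and degree corrections $\pi_i\in[0,1]$ with $\sum_i\pi_iy_i=0$. Edges are independent, with probability $M_{ij}=p\pi_i\pi_j$ within a class and $M_{ij}=q\pi_i\pi_j$ across classes. We put
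$$r=\frac{p-q}{p+q},\qquad \Delta=\frac{\mathbf 1^TM\mathbf 1}{n},$$
so $\Delta$ is the average expected degree. An adversary who sees the sampled graph and $y$ may then add or delete edges.

**Analysis Framework.** We first compare $\mathrm{val}(\hat\Theta)$ with $\mathrm{SDP}(S)$ on an arbitrary graph. We then use properties of near-optimal SDP solutions to bound the prediction error.

## 4 The Kernel Solves the SDP at Logarithmic Depth

**Theorem 2 (Main result).** *Let Assumptions 1 and 2 hold. Take $\delta\in(0,\frac16]$, $\alpha\in(0,\delta]$, $\varepsilon\in(0,1]$ and $\gamma\in(0,\frac12]$. Suppose that*
$$\gamma\,\Gamma\le\delta^2\quad\text{for}\quad\Gamma:=\log\frac{2}{\alpha\gamma\varepsilon\,w_{\min}\lambda_{\min}(G)},\qquad\text{and}\qquad d\ge\frac{4\log(2/\varepsilon)}{\gamma\delta}.\tag{4}$$
*Then*
$$\mathrm{val}(\hat\Theta)\ \ge\ (1-4\delta)\sqrt a\;\mathrm{SDP}(S)-\varepsilon .$$
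*For the linear network of finite width $h\ge Cdf/\delta^2$, the same bound holds for the normalized read-out kernel with probability at least $1-2e^{-df}$.*

Take orthonormal features, $w_{\min}\ge n^{-2}$ and $\alpha=\varepsilon=\delta$. Then (4) holds with $\gamma$ of order $\delta^2/\log(n/\delta)$, for every depth
$$d\ \ge\ C\,\delta^{-3}\log(1/\delta)\log(n/\delta).$$
No spectral gap, degree bound or uniqueness of the optimum is needed. The guarantee does not deteriorate at larger depths.

**Role of each component.** Put $\Lambda_t=\operatorname{diag}(w)L_t$. If $\operatorname{tr}\Lambda_t$ is well below $\sqrt a\,\mathrm{SDP}(S)$, weak duality shows that layer $t$ amplifies some direction. The skip connection puts signal into every direction, and the normalization keeps the signal bounded. So the amplification cannot last for more than logarithmically many layers.

The difficulty is that the layers do not commute, and a product of matrices with large spectral radius can be small. The running average resolves this. Under it, the factors $\ell_{t,i}$ may rise abruptly but can only fall slowly, and this one-sided control is enough.

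**Lemma 1 (Monotone products).** *Let $B$ be symmetric and $0\prec\Lambda_1\preceq\dots\preceq\Lambda_k$. Then*
$$\big\|\Lambda_k^{1/2}\,(\Lambda_k^{-1}B)\cdots(\Lambda_1^{-1}B)\,\Lambda_1^{-1/2}\big\|\ \ge\ \big\|\Lambda_k^{-1/2}B\Lambda_k^{-1/2}\big\|^k .$$

**Comparison of graph convolutions.** By Theorem 2, choosing a convolution amounts to choosing an objective. Row normalization gives $B\propto A$, which weights all edges equally. Symmetric and column normalization give $D^{-1/2}AD^{-1/2}$ and $D^{-1}AD^{-1}$, which favor edges between nodes of low degree.

These matrices are entrywise non-negative, so the constant kernel $J$ is optimal for each of them. In this sense, over-smoothing is the correct solution of an uninformative program. Centering row normalization, as in $S_{mod}$, changes the objective to modularity.

### 4.1 An Untrained GCN Approximates Max-Cut

Let $\alpha_{GW}\approx0.878$ be the Goemans–Williamson constant.

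**Corollary 1 (Max-Cut).** *Consider the linear network on a simple graph, with $S=S_{cut}$ and $X=I$.*

*(a) Take the parameters of Theorem 2 with $\varepsilon=\delta$ and $h\ge Cdn/\delta^2$. With probability at least $1-2e^{-dn}$ over $(U_t)$, the cut $\operatorname{sign}(F)$ has expected size at least $(1-12\delta)\,\alpha_{GW}$ times the maximum.*

*(b) For every $\eta>0$ there are $c>0$ and arbitrarily large graphs on which this ratio is at most $\frac12+\eta$ whenever $d\le c\log n$, whatever the other parameters.*

The order of the depth is thus optimal. No polynomial-time method beats $\alpha_{GW}$ under the Unique Games Conjecture, unless $\mathsf P=\mathsf{NP}$ (Khot et al., 2007). A recent preprint gives this hardness without the conjecture (OpenAI, 2026).

## 5 One Label Recovers the Classes in Sparse, Corrupted Graphs

Given only the label of node $j$, kernel regression predicts $\Theta_{ij}y_j/\Theta_{jj}$ at node $i$. We measure the error when both nodes are drawn from $w$.

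**Theorem 3 (Sampled DC-SBM).** *Let $\Delta\ge1$ and $r\ne0$, and let the adversary change at most $\eta n\Delta$ edges. Use $S_{mod}$ in the setting of Theorem 2, with $\varepsilon=\delta\le\sqrt a\,|r|/40$. With probability at least $1-e^{-n}$,*
$$\sum_{i,j}w_iw_j\,\mathbb 1\big[\operatorname{sign}(\Theta_{ij}y_j)\ne y_i\big]\ \le\ \frac{C}{\sqrt a\,|r|}\Big(\frac1{\sqrt\Delta}+\eta\Big).$$

The bound allows arbitrarily heterogeneous degrees. The same network handles homophilic and heterophilic graphs. The bounds for linear and ReLU networks differ only by a factor $\sqrt2$.

Now take $\pi_i=1$ for all $i$. Below the Kesten–Stigum threshold $r^2\Delta=1$, no method beats random guessing from one label (Mossel et al., 2015).

**Theorem 4 (Near the Kesten–Stigum threshold).** *For every $\lambda>1$ there are $c>0$ and $\Delta_0$ with the following property. Let $\pi_i=1$, fix $\Delta\ge\Delta_0$ and $r=\lambda/\sqrt\Delta$, and let the adversary change at most $cn\sqrt\Delta$ edges. Use the linear network with $S_{lazy}$ in the setting of Theorem 2, with $\varepsilon=\delta\le c/\sqrt\Delta$. With probability tending to one as $n\to\infty$,*
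$$y^T\hat\Theta y\ \ge\ c\,n^2 .$$

Reveal the label of one uniformly random node $j$, and give node $i$ that label with probability $(1+\hat\Theta_{ij})/2$. By Theorem 4, the expected accuracy is at least $(1+c)/2$. With orthonormal features, depth $O_{\lambda,\Delta}(\log n)$ suffices.

The statistical properties of the SDP behind these two theorems are due to Guédon & Vershynin (2016) and Montanari & Sen (2016). Our contribution is that the kernel inherits them.

## 6 Ordinary Layer Normalization Loses at Most a Constant Factor

We now remove the running average and consider a standard residual block.

**Definition 3 (Residual GCN).** Let $\ell_{t,i}^2=|(SH_t)_i|^2/h+\varepsilon^2$ and
$$H_{t+1}=\sqrt{1-\gamma}\,H_t+\sqrt{\gamma/h}\;\sigma(L_t^{-1}SH_t)W_t ,$$
with $H_1$ and $F$ as in Definition 1.

The limiting read-out kernel is again (2), now with $K_{t+1}=(1-\gamma)K_t+\gamma\,\mathcal E(N_t)$.

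**Theorem 5 (Residual GCN).** *Let Assumptions 1 and 2 hold with $B\succeq0$. Take $\delta\in(0,\frac12]$, $\varepsilon\in(0,1]$, $0<\gamma\le\delta\varepsilon^2$ and $d\ge\log(n/\lambda_{\min}(G))/(\gamma\delta)$. Then*
$$\mathrm{val}(\hat\Theta)\ \ge\ (1-2\delta)\,\frac{\sqrt{\pi a}}2\;\mathrm{SDP}(S)-\varepsilon .$$

The constant is about $0.886$ for linear activation and $0.627$ for ReLU. Here the normalization can fall as fast as the signal grows, so Lemma 1 does not help. We use the following inequality instead, which holds for every condition number of $\Sigma$.

**Lemma 2 (Growth of the matrix logarithm).** *Let $\Sigma\succ0$, let $T$ be symmetric and $\beta>0$, and let $\rho\succeq0$ have trace one. Then*
$$\big\langle\rho,\ \log(\Sigma+\beta T\Sigma T)-\log\Sigma\big\rangle\ \ge\ \frac\pi4\cdot\frac{\beta\,\langle\rho,T\rangle^2}{1+2\beta\|T\|^2/\pi}.$$

## 7 Discussion

**Related Work.** Aggregating vectors and renormalizing them is a familiar way to attack an SDP in factored form (Burer & Monteiro, 2003; Boumal, 2016; Javanmard et al., 2016). Yau et al. (2024) observed that this is message passing, and we build on that observation. Qian & Morris (2026) study the expressive power of graph networks for SDPs. A related iteration without memory is used in quantum information, where Ru et al. (2026) prove global convergence and iteration bounds. We are not aware of a logarithmic bound, uniform over all graphs, for any of these normalized iterations.

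Polylogarithmic iteration counts are known for solvers built on matrix exponentials (Arora & Kale, 2007; Lee & Padmanabhan, 2020), and we do not claim a faster solver. The potential $\langle\rho,\log\Sigma\rangle$ comes from the analysis of such methods. The running average is that of RMSProp (Tieleman & Hinton, 2012), taken over depth. Feedback gains have been interpreted as Lagrange multipliers in physical optimizers (Vadlamani et al., 2020).

Kawamoto et al. (2018) argued by mean-field methods that untrained graph networks detect communities. Chen et al. (2018) analyzed a modularity SDP on the DC-SBM. Gamarnik (2023) discusses locality barriers for shallow networks, and Corollary 1(b) is a standard argument of that type.

**Conclusion.** With node-wise normalization, depth performs an optimization. The convolution sets the objective, the normalization enforces the constraints, and the skip connection supplies directions of improvement. This gives guarantees on arbitrary graphs and error bounds on sampled block models, without a population assumption.

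**Possible extensions.** *(i) Width.* Our finite-width bound needs about $n\log n$ channels. Whether polylogarithmic width suffices is open. *(ii) Non-linearity.* For $a<1$, and in Section 6, we analyze the read-out kernel only. We do not know whether the factors $\sqrt a$ and $\sqrt\pi/2$ are necessary for $\hat\Theta$. *(iii) Graph Models.* The statistical results concern two classes and do not exploit class information in the features. *(iv) Experiments.* We have not evaluated running normalization on real data.

## A Mathematical derivations and proofs

We use three elementary facts throughout.

**Activation.** The cross terms in $\mathcal E(N)$ are odd in $z$ and vanish. The remaining terms give
$$\mathcal E(N)\succeq aN,\qquad \mathcal E(N)_{ii}=N_{ii}.\tag{5}$$

**Weak duality.** Let $\Lambda$ be a positive diagonal matrix. Rescaling the vectors in the definition of $\|B\|_{Gr}$ by $\Lambda_{ii}^{1/2}$ gives
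$$\mathrm{SDP}(S)\le\|\Lambda^{-1/2}B\Lambda^{-1/2}\|\,\operatorname{tr}\Lambda.\tag{6}$$

**Output layer.** Suppose $|x_i|\le1$ and $\Theta$ is a positive multiple of the Gram matrix of the $(Sx)_i$. Let $z_i$ be the unit vector along $(Sx)_i$, or a new orthogonal unit vector if $(Sx)_i=0$. The $z_i$ have Gram matrix $\hat\Theta$. Since $B$ is symmetric,
$$\sum_iw_i|(Sx)_i|=\sum_{ij}B_{ij}\langle z_i,x_j\rangle=\sum_jw_j\langle(Sz)_j,x_j\rangle\le\mathrm{val}(\hat\Theta).\tag{7}$$

### A.1 Theorem 1: NTK for Normalized GCN

The read-out kernel at width $h$ equals $\frac1d\sum_tS(H_tH_t^T/h)S^T$. It is also the covariance of the Gaussian vector $F$, given all weights except the $b_t$.

**Networks with hidden weights.** We claim that $H_t$ can be coupled to lie within $o_P(\sqrt h)$, in Frobenius norm, of a matrix with independent $\mathcal N(0,K_t)$ columns. This holds for $t=1$.

Suppose it holds for $t$. Since $\sigma$ is Lipschitz and $\ell_{t,i}\ge\varepsilon$, the law of large numbers shows that $H_tH_t^T/h\to K_t$ and that $L_t$ converges. It also shows that the Gram matrix of the rows of $\sigma(L_t^{-1}SH_t)/\sqrt h$ tends to $\mathcal E(N_t)$.

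Given the past, multiplying this matrix by $W_t$ produces independent Gaussian columns with that Gram matrix as covariance. Write the product as the square root of the covariance times a fresh standard Gaussian matrix. Continuity of the square root gives the claim for $t+1$. The argument applies equally to Definition 3.

**Linear network.** Stack $U_1,\dots,U_d$ into $U\in\mathbb R^{df\times h}$. Let $X_t\in\mathbb R^{n\times df}$ contain $X$ in block $t$ and zeros elsewhere. Then $H_t=R_tU$, where $R_1=X_1$ and
$$R_{t+1}=\sqrt{1-\alpha}\,L_t^{-1}SR_t+\sqrt\alpha\,X_{t+1}.$$
As $R_t$ is supported on the first $t$ blocks, at every width we have
$$R_{t+1}R_{t+1}^T=(1-\alpha)L_t^{-1}SR_tR_t^TS^TL_t^{-1}+\alpha G.\tag{8}$$
Since $UU^T/h\to I$, induction shows that $R_t$ converges, and that both $R_tR_t^T$ and $H_tH_t^T/h$ tend to $K_t$. The tangent kernel of $U$ is
$$\frac1d\sum_{s,t}\frac{b_s^Tb_t}{h}\,SR_sR_t^TS^T\ \longrightarrow\ \Theta.$$
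Adding the read-out kernel gives $2\Theta$. $\square$

### A.2 Lemma 1: Monotone Products

Let $\varrho=\|\Lambda_k^{-1/2}B\Lambda_k^{-1/2}\|$, which we may assume is positive. Put $\Lambda_0=\Lambda_1$ and $\Lambda_{k+1}=\Lambda_k$. Choose $x_{k+1}\in\mathbb R^n$, $x_{k+1}\neq0$, with $Bx_{k+1}=\pm\varrho\Lambda_kx_{k+1}$. Define
$$x_j=\Lambda_j^{-1}Bx_{j+1}\quad(j=k,\dots,0),\qquad e_j=x_j^T\Lambda_jx_j .$$
Scale so that $e_k=1$. Then $e_{k+1}=\varrho^{-2}$.

For $1\le j\le k$, symmetry of $B$, Cauchy–Schwarz and $\Lambda_{j-1}\preceq\Lambda_{j+1}$ give
$$e_j=x_j^TBx_{j+1}=x_{j-1}^T\Lambda_{j-1}x_{j+1}\le\sqrt{e_{j-1}\cdot x_{j+1}^T\Lambda_{j-1}x_{j+1}}\le\sqrt{e_{j-1}e_{j+1}} .$$
By downward induction, $e_{j-1}/e_j\ge e_j/e_{j+1}\ge\varrho^2$. Hence $e_0\ge\varrho^{2k}$.

Let $Q=(\Lambda_k^{-1}B)\cdots(\Lambda_1^{-1}B)$. Then $Q^T\Lambda_kx_k=Bx_1=\Lambda_1x_0$. So $\Lambda_1^{-1/2}Q^T\Lambda_k^{1/2}$ maps the unit vector $\Lambda_k^{1/2}x_k$ to a vector of squared norm $e_0$. $\square$

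### A.3 Theorem 2: The Kernel Solves the SDP

We treat infinite and finite width together. Suppose that $K_t$ and $K'_t$ satisfy the following.

- The $K_t$ obey (1), including the initial condition, with $G$ replaced by $\kappa G$ for some $\kappa\in[\frac12,1]$.
- The statistics $L_t$ are computed from $c'_{t,i}=(SK'_tS^T)_{ii}$, and $K_t\preceq K'_t\preceq(1+\delta)K_t$.
- The kernel is $\Theta=S\bar KS^T$, where $\bar K=\frac1d\sum_tK'_t$.

At infinite width, take $K'_t=K_t$ and $\kappa=1$.

At finite width, the singular values of $U$ lie within $(1+\sqrt2)\sqrt{df}$ of $\sqrt h$ with probability at least $1-2e^{-df}$ (Davidson & Szarek, 2001). On this event $\|UU^T/h-I\|\le\delta/3$, if $C$ is large enough. By (8), we may take $\kappa=1-\delta/3$, $K_t=\kappa R_tR_t^T$ and $K'_t=H_tH_t^T/h$.

Put $c_{t,i}=(SK_tS^T)_{ii}$. Cauchy–Schwarz and Assumption 1 give
$$c_{t,i}\le\sum_j|S_{ij}|(K_t)_{jj},\qquad c_{t,i}\le c'_{t,i}\le2c_{t,i}.\tag{9}$$

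**Step 1: the averaged kernel is almost feasible.** Let $g_{t,i}=\log(\ell_{t,i}^2/\varepsilon^2)\ge0$, with $g_{0,i}=g_{-1,i}=0$. We have $\ell_{t,i}^2\ge(1-\gamma)\ell_{t-1,i}^2+\gamma c_{t,i}$. Using $1-x\le-\log x$,
$$(N_t)_{ii}=\frac{c_{t,i}}{\ell_{t,i}^2}\le1+\frac{1-\gamma}\gamma\Big(1-\frac{\ell_{t-1,i}^2}{\ell_{t,i}^2}\Big)\le1+\frac{1-\gamma}{\gamma}(g_{t,i}-g_{t-1,i}).\tag{10}$$
By (1) and (5), for all $s\ge1$,
$$(K_s)_{ii}\le1+\frac{(1-\alpha)(1-\gamma)}{\gamma}\,(g_{s-1,i}-g_{s-2,i}).$$
For weights $0\le\omega_1\le\dots\le\omega_t$ with sum at most one, summation by parts and $g\ge0$ give
$$\sum_{s\le t}\omega_s(K_s)_{ii}\le1+\frac{\omega_t\,g_{t-1,i}}{\gamma}.\tag{11}$$

First take $\omega_s=\gamma(1-\gamma)^{t-s}$. With (9), this yields $v_{t,i}\le2(1+\max_jg_{t-1,j})$. Let $g_*=4\log(2/\varepsilon)$. Since $1+g_*\le8/\varepsilon-3$,
$$1+\frac{2(1+g_*)}{\varepsilon^2}\le\frac{16}{\varepsilon^4}=e^{g_*}.$$
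By induction, $g_{t,i}\le g_*$ for all $t$ and $i$.

Now take $t=d$ and $\omega_s=1/d$ in (11). By (4), $g_*/(\gamma d)\le\delta$. Hence
$$\bar K_{ii}\le(1+\delta)^2.\tag{12}$$

**Step 2: the normalization is almost dual feasible.** Let $\Lambda_t=\operatorname{diag}(w)L_t$, so that $L_t^{-1}S=\Lambda_t^{-1}B$. Put $\varrho_t=\|\Lambda_t^{-1/2}B\Lambda_t^{-1/2}\|$.

The first inequality in (10) gives $(N_t)_{ii}\le1/\gamma$. Thus $(K_t)_{ii}\le1/\gamma$ and $c_{t,i}\le1/\gamma$. Since $\ell_{t,i}^2\ge\gamma c_{t,i}$,
$$\operatorname{tr}(\Lambda_tN_t)=\sum_iw_i\frac{c_{t,i}}{\ell_{t,i}}\le\sum_iw_i\sqrt{c_{t,i}/\gamma}\le\frac1\gamma.\tag{13}$$

Let $k=\lceil\sqrt{\Gamma/\gamma}\,\rceil$, fix $t\ge k$, and put
$$Q=(\Lambda_t^{-1}B)\cdots(\Lambda_{t-k+1}^{-1}B).$$
We have $K_{t-k+1}\succeq\alpha G/2$, and $K_{s+1}\succeq a(1-\alpha)N_s$ by (5). Therefore
$$N_t\succeq\tfrac12\alpha\lambda_{\min}(G)\,\big(a(1-\alpha)\big)^{k}\,QQ^T.\tag{14}$$

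Let $\theta=\sqrt{1-\gamma}\ge e^{-\gamma}$. Since $\ell_{s,i}\ge\theta\ell_{s-1,i}$, the matrices $\theta^{t-s}\Lambda_s$ increase with $s$. The last one is $\Lambda_t$, and the first one in the window is at least $\theta^{k-1}\varepsilon w_{\min}I$. Their product in the sense of Lemma 1 is $\theta^{-k(k-1)/2}Q$. The lemma gives
$$\|\Lambda_t^{1/2}Q\|^2\ge\theta^{k(k-1)}\cdot\theta^{k-1}\varepsilon w_{\min}\cdot\varrho_t^{2k}\ge e^{-\gamma k^2}\varepsilon w_{\min}\,\varrho_t^{2k}.\tag{15}$$
Combining (13)–(15),
$$a(1-\alpha)\varrho_t^2\le\exp(\Gamma/k+\gamma k)\le e^{3\delta}.$$
Here we used $\Gamma/k\le\delta$ and $\gamma k\le\delta+\gamma\le2\delta$, which follow from (4) and $\Gamma\ge1$. By (6) and $\alpha\le\delta$,
$$\operatorname{tr}\Lambda_t\ge\big(1-\tfrac52\delta\big)\sqrt a\;\mathrm{SDP}(S)\qquad\text{for all }t\ge k.\tag{16}$$

**Step 3: the primal value matches the dual value.** The definition of the running average gives $\sum_tv_{t,i}\le\sum_tc'_{t,i}$. Hence
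$$\sqrt{(S\bar KS^T)_{ii}}+\varepsilon\ge\Big(\frac1d\sum_t\ell_{t,i}^2\Big)^{1/2}\ge\frac1d\sum_t\ell_{t,i}.\tag{17}$$
By (4), $(k-1)/d\le\sqrt{\gamma\Gamma}/(\gamma d)\le\delta/2$. Averaging (17) with weights $w_i$ and using (16),
$$\mathrm{val}(\bar K)\ge(1-3\delta)\sqrt a\;\mathrm{SDP}(S)-\varepsilon .$$
Let $x_i$ be vectors with Gram matrix $\bar K/(1+\delta)^2$. By (12), $|x_i|\le1$. The Gram matrix of the $(Sx)_i$ is proportional to $\Theta$, and
$$\sum_iw_i|(Sx)_i|\ge(1-4\delta)\sqrt a\;\mathrm{SDP}(S)-\varepsilon.\tag{18}$$
The theorem follows from (7). $\square$

### A.4 Corollary 1: Max-Cut

**(a)** Let $m$ be the number of edges. Then $B=(D-A)/(4m)$. For $K$ with unit diagonal,
$$\langle B,K\rangle=\frac1m\sum_{\text{edges }ij}\frac{1-K_{ij}}2 .$$
So $\mathrm{GW}(B)\ge\mathrm{MaxCut}/m\ge\frac12$. Theorem 2 gives $\mathrm{val}(\hat\Theta)\ge(1-6\delta)\mathrm{GW}(B)$, and (3) gives $\langle B,\hat\Theta\rangle\ge(1-12\delta)\mathrm{GW}(B)$.

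Given $U$, the vector $F$ is Gaussian with correlation matrix $\hat\Theta$. Edge $ij$ is therefore cut with probability $\arccos(\hat\Theta_{ij})/\pi$. By the definition of $\alpha_{GW}$, this is at least $\alpha_{GW}(1-\hat\Theta_{ij})/2$. Summing over the edges proves (a).

**(b)** For arbitrarily large $k$, Lubotzky et al. (1988) construct infinite families of $k$-regular graphs with girth $\Omega_k(\log n)$ and all adjacency eigenvalues at least $-2\sqrt{k-1}$. Every cut in such a graph contains at most a fraction $\frac12+k^{-1/2}$ of the edges.

The output $F_i$ depends only on the shared vectors $b_t$ and on the ball of radius $d$ around $i$, whose nodes carry independent, identically distributed rows of the $U_t$. Hence an edge is cut with the same probability in all $k$-regular graphs of girth greater than $2d+2$. This probability is at most $\frac12+k^{-1/2}$.

The bipartite double cover of one of these graphs has at least the same girth, and its maximum cut contains every edge. Taking $k\ge\eta^{-2}$ proves (b). $\square$

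### A.5 Theorem 3: Sampled DC-SBM

We first record a bound, following Guédon & Vershynin (2016). Let $Z$ be symmetric, with independent centered entries on and above the diagonal. Suppose $|Z_{ij}|\le2$ and $\sum_{ij}\operatorname{Var}Z_{ij}\le nV$ with $V\ge1$. Then
$$\|Z\|_{Gr}\le C_0n\sqrt V\quad\text{with probability at least }1-e^{-n}.\tag{19}$$
Indeed, for fixed sign vectors $s,s'$, Bernstein's inequality gives $\mathbb P(s^TZs'>12n\sqrt V)\le e^{-3n}$. A union bound over $4^n$ pairs and Grothendieck's inequality give (19).

**The objective is almost of rank one.** Let $w^\circ=\pi/|\pi|_1$, $u^\circ_i=w^\circ_iy_i$ and $u_i=w_iy_i$. Then $M=n\Delta\,(w^\circ w^{\circ T}+ru^\circ u^{\circ T})$. Put $\xi=C_0\Delta^{-1/2}+2\eta$. By (19), the observed adjacency matrix satisfies
$$\Big\|\frac A{n\Delta}-w^\circ w^{\circ T}-ru^\circ u^{\circ T}\Big\|_{Gr}\le\xi .$$
We prove that the error is at most $80\xi/(\sqrt a|r|)$. We may therefore assume $\xi\le\sqrt a|r|/80$.

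Apply the matrix above to $\mathbf 1$. As $\mathbf 1^Tu^\circ=0$, we get $|A\mathbf 1/(n\Delta)-w^\circ|_1\le\xi$. It follows that
$$\Big|\frac{\operatorname{tr}D}{n\Delta}-1\Big|\le\xi,\qquad|w-w^\circ|_1=|u-u^\circ|_1\le2\xi .$$
Now $2B=A/\operatorname{tr}D-ww^T$ and $\|\cdot\|_{Gr}\le|\cdot|_1$. Changing the normalization of $A$ costs $\xi$, and replacing each rank-one term costs $4\xi$. Hence
$$\big\|B-\tfrac r2uu^T\big\|_{Gr}\le5\xi .\tag{20}$$
In particular, $\mathrm{SDP}(S)\ge|r|/2-5\xi$.

**Most nodes align.** Take the vectors $x_i$ from (18), and let $z=\frac r2\sum_ju_jx_j$. By (20),
$$\sum_iw_i\,|(Sx)_i-y_iz|\le5\xi .$$
Together with (18), this gives
$$|z|\ge\tfrac12\sqrt a\,|r|-10\xi-5\delta\ge\tfrac14\sqrt a\,|r| .$$
Call $i$ *good* if $|(Sx)_i-y_iz|\le|z|/2$. By Markov's inequality, the other nodes have total weight at most $40\xi/(\sqrt a|r|)$.

For a good node, $y_i(Sx)_i$ is non-zero and makes an angle of at most $30^\circ$ with $z$. So $y_iy_j\Theta_{ij}>0$ whenever both $i$ and $j$ are good. $\square$

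### A.6 Theorem 4: Near the Kesten–Stigum Threshold

Let $A^\circ$ be the adjacency matrix before corruption, and put $Y^\circ=A^\circ-\frac\Delta nJ$. The number of loops is $O_P(1)$ and does not affect the estimates. All statements below hold with probability tending to one.

We use two results of Montanari & Sen (2016, Theorems 1 and 3).

- For an Erdős–Rényi graph $A'$ with edge probability $\Delta/n$, we have $\mathrm{GW}(A'-\mathbb EA')\le(2+o_\Delta(1))\,n\sqrt\Delta$, where $o_\Delta(1)\to0$ as $\Delta\to\infty$.
- For $\lambda>1$ there is $\nu>0$ such that $\mathrm{GW}(Y^\circ)\ge(2+2\nu)\,n\sqrt\Delta$ for all large fixed $\Delta$.

Couple $A^\circ$ and $A'$ so that each pair of nodes differs, independently, with probability $\lambda\sqrt\Delta/n$. By (19), their centered difference has norm at most $C_0n\sqrt\lambda\,\Delta^{1/4}$. For large $\Delta$ we obtain
$$\mathrm{GW}(A^\circ-M)\le(2+\nu/2)\,n\sqrt\Delta.\tag{21}$$

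Let $c=\min\{\frac16,\frac\nu{90},\frac{\nu}{2\lambda}\}$, and let $Y=A-\frac{\bar D}nJ$ be formed from the observed graph. Then $\bar D\le2\Delta$ and $|Y-Y^\circ|_1\le5cn\sqrt\Delta$. Theorem 2 and (3) give
$$\langle B,\hat\Theta\rangle\ge2\,\mathrm{val}(\hat\Theta)-\mathrm{GW}(B)\ge\mathrm{GW}(B)-10\delta .$$
The matrix $4n\bar DB-Y$ is diagonal, and $\hat\Theta$ has unit diagonal. So $\langle Y,\hat\Theta\rangle\ge\mathrm{GW}(Y)-80cn\sqrt\Delta$, and therefore
$$\langle Y^\circ,\hat\Theta\rangle\ge\mathrm{GW}(Y^\circ)-90cn\sqrt\Delta\ge(2+\nu)\,n\sqrt\Delta .$$
Finally, $Y^\circ=(A^\circ-M)+\frac{\lambda\sqrt\Delta}{n}yy^T$. Subtracting (21) gives $y^T\hat\Theta y\ge\nu n^2/(2\lambda)\ge cn^2$. $\square$

### A.7 Lemma 2: Growth of the Matrix Logarithm

For $s>0$, let $R_s=(\Sigma+sI)^{-1}$ and $V_s=(\beta\Sigma)^{-1}+TR_sT$. By the Woodbury identity and completion of the square, every symmetric $Z_s$ satisfies
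$$R_s-(\Sigma+\beta T\Sigma T+sI)^{-1}=R_sTV_s^{-1}TR_s\succeq R_sTZ_s+Z_sTR_s-Z_sV_sZ_s .$$
The left side integrates over $s\in(0,\infty)$ to $\log(\Sigma+\beta T\Sigma T)-\log\Sigma$. We choose
$$Z_s=\theta\,s\,\Sigma\,(s^2I+\Sigma^2)^{-1},\qquad\theta\in\mathbb R .$$

For $x,x'>0$, partial fractions give
$$\phi(x,x'):=\int_0^\infty\frac{sx\,ds}{(s^2+x^2)(s+x')}=\frac{xx'\log(x'/x)+\pi x^2/2}{x^2+x'^2}.$$
Hence $\phi(x,x')+\phi(x',x)=\pi/2$. Working entrywise in an eigenbasis of $\Sigma$, we obtain
$$\int_0^\infty(R_sTZ_s+Z_sTR_s)\,ds=\frac\pi2\,\theta\,T .$$
For the quadratic term, we use $TR_sT\preceq\|T\|^2I/s$ and the integrals
$$\int_0^\infty\frac{s^2x\,ds}{(s^2+x^2)^2}=\frac\pi4,\qquad\int_0^\infty\frac{sx^2\,ds}{(s^2+x^2)^2}=\frac12 .$$
Altogether,
$$\log(\Sigma+\beta T\Sigma T)-\log\Sigma\succeq\frac\pi2\,\theta\,T-\theta^2\Big(\frac\pi{4\beta}+\frac{\|T\|^2}2\Big)I .$$
Take the inner product with $\rho$ and maximize over $\theta$. $\square$

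### A.8 Theorem 5: Residual GCN

We may assume $B\neq0$. Let $\Lambda_t=\operatorname{diag}(w)L_t$. On the range of $B$, define
$$\Sigma_t=B^{1/2}K_tB^{1/2}\succ0,\qquad T_t=B^{1/2}\Lambda_t^{-1}B^{1/2}.$$
The norm of $T_t$ is the spectral radius of $L_t^{-1}S$, so it is at most $1/\varepsilon$. Put $\beta=a\gamma/(1-\gamma)\le2\delta\varepsilon^2$. By (5),
$$\Sigma_{t+1}\succeq(1-\gamma)(\Sigma_t+\beta T_t\Sigma_tT_t).$$

Let $K^*$ maximize $\mathrm{val}$. By (3), $\rho=B^{1/2}K^*B^{1/2}/\mathrm{SDP}(S)$ has trace one. Cauchy–Schwarz gives
$$\tau_t:=\langle\rho,T_t\rangle=\frac1{\mathrm{SDP}(S)}\sum_iw_i\frac{(SK^*S^T)_{ii}}{\ell_{t,i}}\ge\frac{\mathrm{SDP}(S)}{\operatorname{tr}\Lambda_t}.\tag{22}$$

Put $\Psi_t=\langle\rho,\log\Sigma_t\rangle$. The logarithm is operator monotone, and $\log(1-\gamma)\ge-\gamma/(1-\gamma)$. So Lemma 2 yields
$$\Psi_{t+1}-\Psi_t\ge\frac\gamma{1-\gamma}\Big(\frac{\pi a\,\tau_t^2}{4(1+2\delta)}-1\Big).$$
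All diagonal entries of $K_t$ are at most one. Hence $K_{d+1}\preceq nI\preceq nK_1/\lambda_{\min}(G)$, and
$$\Psi_{d+1}-\Psi_1\le\log\frac n{\lambda_{\min}(G)}\le\gamma\delta d .$$
Summing over $t$, we obtain
$$\frac1d\sum_t\tau_t^2\le\frac4{\pi a}(1+\delta)(1+2\delta).$$
By (22) and Jensen's inequality,
$$\frac1d\sum_t\operatorname{tr}\Lambda_t\ge\mathrm{SDP}(S)\Big(\frac1d\sum_t\tau_t^2\Big)^{-1/2}\ge(1-2\delta)\frac{\sqrt{\pi a}}2\,\mathrm{SDP}(S).$$
Inequality (17) holds for $\bar K=\frac1d\sum_tK_t$, so $\mathrm{val}(\bar K)+\varepsilon$ is at least the left side. Since $\bar K_{ii}\le1$, the theorem follows from (7). $\square$
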